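\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fbs}{fbs}

\title{How to Have a Blind Debate:\\ Beyond Fractional Block Sensitivity for Independent Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI debate aims to let a human check a long argument by judging only a few of its steps. Li, Xun, Chen and Brown-Cohen showed that, when the critic cannot solve the subproblems, the cost of checking is governed by fractional block sensitivity. They asked whether some relaxation of their model permits a better protocol. We give such a protocol under two assumptions. First, the human judgments are independent, with known base rates. Second, the prover is \emph{blind}: the decomposition is fixed in advance, and each subproblem is answered by a separate copy of the prover that has not seen the evidence for later subproblems.

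The protocol needs no stability condition, solves no linear program, and always accepts an honest prover. For any integer $L\ge1$, every blind strategy is at least $L$ times as likely to be caught as to have a wrong answer accepted, on average over the judgments. With an honest prover, the expected number of human judgments is at most $2L$ times the \emph{average sensitivity} of the argument. For every tree and all base rates, this is within a factor $2(L+1)$ of the best protocol with the same guarantee. The saving can be exponential: one argument on $N$ judgments costs $O(\log N)$ with blinding and $\Omega(N/\log N)$ without it. Finally, we determine the optimal cost, within a factor $L+1$, when evidence arrives in independent batches with arbitrary full-support distributions. Fractional block sensitivity and average sensitivity are the two extreme cases.
\end{abstract}

\section{Introduction}

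An AI system can read far more evidence than the people who supervise it. When it reaches a conclusion from thousands of documents, a human can judge a handful of them but cannot repeat the analysis. AI debate \cite{ICA18} addresses this by breaking the conclusion into a tree of sub-claims and letting a critic decide which leaves a human should examine.

As a running example, suppose that an AI, Alice, reviews $k$ factories with $s$ inspection reports each. A factory is in violation if a human would find all $s$ of its reports alarming. Alice announces that no factory is in violation, and she labels every report in support of this claim. If she is lying, one changed label at the guilty factory is enough. A critic, Bob, who cannot interpret the reports himself has no way to locate that label. He must send a human to a constant fraction of the factories.

Li, Xun, Chen and Brown-Cohen \cite{LXCB26} identified the general form of this obstacle. If every step of a depth-$d$ argument has fractional block sensitivity (FBS) at most $\rho$, their protocol catches a false claim with constant probability after $O(\rho^d)$ checks. If every step has FBS at least $\rho$ and the leaves are distinct, every black-box protocol needs $\Omega(\rho^d)$ checks. Efficient debate therefore has to exclude sensitive arguments, including correct ones. They ask whether one can go beyond this barrier by exploiting a limitation of Alice or by relaxing the model of human judgment.

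In this paper we do both. The liar in the example had to know which factory was guilty before choosing which label to change. A supervisor can withhold this knowledge from an AI by running separate copies and controlling what each copy reads. We show that when the judgments are independent, doing so replaces fractional block sensitivity by ordinary sensitivity.

\subsection{Our Results}

Let $F(X)$ be the correct conclusion as a function of the human judgments $X=(X_1,\dots,X_N)$. Its \emph{average sensitivity} $I(F)$ is the expected number of judgments that would each reverse the conclusion if flipped alone. Call a protocol \emph{$L$-deterrent} if it always gives the right answer with an honest Alice and, for every strategy available to her,
\[
\Pr[\text{Alice is rejected}]\ \ge\ L\cdot\Pr[\text{a wrong answer is accepted}].
\]
Its \emph{cost} is the expected number of human judgments it uses with an honest Alice. Probabilities are over $X$ as well as all coins.

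Suppose that the judgments are independent with known base rates, and that the tree is fixed before the evidence is seen.
\begin{enumerate}
\item There is a recursive protocol that is $L$-deterrent against every blind Alice and costs at most $2L\cdot I(F)$ (Theorems~\ref{thm:complete} and~\ref{thm:sound}). Alice may be computationally unbounded.
\item Every $L$-deterrent protocol costs at least $\frac{L}{L+1}I(F)$, however it divides the evidence among copies of Alice (Theorem~\ref{thm:lower}).
\item Against an Alice who sees all the evidence at once, every $L$-deterrent protocol costs at least $\frac{L}{L+1}\E\fbs_X(F)$ (Theorem~\ref{thm:batch}).
\end{enumerate}
For constant $L$, these statements give the following costs (see Example~\ref{ex:trees}).

\begin{center}
\begin{tabular}{lcc}
\toprule
Argument & Without blinding & With blinding\\
\midrule
Factories, $k=2^s$, fair judgments & $\Omega(N/\log N)$ & $O(\log N)$\\
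Binary NAND tree, even depth $d$, base rate $\frac{\sqrt5-1}{2}$ & $\Omega(1.414^d)$ & $O(1.237^d)$\\
\bottomrule
\end{tabular}
\end{center}

With blinding and fair judgments, every tree of AND, OR, NOT and threshold gates costs $O(\sqrt N)$, whatever its FBS.

Theorem~\ref{thm:batch} also covers the intermediate cases. If the evidence arrives in independent batches, each with an arbitrary full-support distribution, then one family of linear programs gives the optimal cost within a factor $L+1$. A single batch gives average FBS, and batches of size one give average sensitivity.

Our soundness guarantees are averages over the judgments. They do not improve the worst-case bound of \cite{LXCB26}, which holds even for a blind Alice.

\subsection{Technical Overview}

\paragraph{The protocol in action.}
Suppose that each report is alarming with probability $1/2$, that $k=2^s$, and that Alice labels each report before seeing the next. She can lie about the last report of a factory after calling the first $s-1$ alarming. Few factories look like this, so Bob can check them all. She can instead lie about the first report, which is inconspicuous. But she does not yet know whether that factory matters, so she must tell the same lie at many factories, and a random check finds one.

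Bob covers these cases and those in between by one rule. He keeps Alice's earlier answers and \emph{invents} the later ones from their base rates. He examines the current answer if it decides the outcome in this invented scenario. From Alice's position, the invented answers have the same distribution as the real ones. So a lie is examined with exactly the probability that it matters.

\paragraph{Many lies and many levels.}
Alice's lies can reinforce one another, and early lies distort Bob's later choices. We handle this by passing from the true answers to her reports one child at a time, from left to right. Each intermediate vector has reports on the left and true answers on the right, which is the scenario that Bob simulates.

For the recursion, we must avoid losing a constant factor at every level. We therefore prove an inequality for every number of independent visits to a node. The number of those visits that continue to a given child is binomial, and the inequality survives this thinning with an \emph{additive} loss of one.

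\paragraph{Instance-wise optimality.}
However the evidence is divided, Alice can pretend that one particular judgment has a fixed value. To deter this, a protocol must check that judgment with probability comparable to its influence. Summing over the judgments gives $I(F)$. Thus deterring these simplest lies already costs as much, up to a constant, as deterring all blind strategies.

\section{Related work}

Debate was proposed by Irving, Christiano and Amodei \cite{ICA18}. Barnes \cite{Bar20} described the obfuscated arguments problem, in which a critic cannot find the flaw in a false argument. Doubly-efficient debate \cite{BIP24} avoids it by having the debaters work through the entire computation. Prover-estimator debate \cite{BIP+26} and FBS debate \cite{LXCB26} keep the recursion, but require arguments to be stable under arbitrarily correlated errors. We use the decomposition trees of \cite{LXCB26}, and our lower bounds adapt its coupling argument.

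Chen, Kalai and Xi \cite{CKX26} construct single-prover proofs for oracle computations that tolerate a fraction of adversarially corrupted answers, and Goldwasser and Kalai \cite{GK26} study incremental verification of oracle computations. We need no robustness assumption, but we use a prior and a restriction on Alice's information. The connection between FBS and randomized verification goes back to work on randomized certificates \cite{Aar08,KT16}.

Several of our ingredients are familiar. Questioning a copy of a debater outside the context of the debate is known as cross-examination \cite{BC20}. Limiting what an untrusted model sees, under a small auditing budget, is a theme of AI control \cite{GSSR24}. Adversaries who alter random bits without seeing future bits were studied by Lichtenstein, Linial and Saks \cite{LLS89}. The probability of being pivotal given earlier reports appears in sequential elicitation \cite{ST04}, and our hybrid argument is of the kind used by O'Donnell, Saks, Schramm and Servedio \cite{OSSS05}. To our knowledge, the recursive protocol and the matching characterizations of its cost are new.

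\section{Preliminaries}

\subsection{Decomposition trees and random judgments}

A \emph{decomposition tree} is an ordered tree with all leaves at depth $d\ge1$. Each internal node $u$ has children $u_1,\dots,u_k$, where $k\le q$ may depend on $u$, and an \emph{aggregator} $\phi_u:\{0,1\}^k\to\{0,1\}$. Number the leaves $1,\dots,N$ from left to right. Leaf $\ell$ carries a question whose answer $X_\ell\in\{0,1\}$ can be obtained by one query to a human. The \emph{true answers} are
\[
g_\ell=X_\ell,\qquad g_u=\phi_u(g_{u_1},\dots,g_{u_k}),\qquad F(X)=g_{\rm root}.
\]
The tree is public. Alice may have designed it, provided she did so before seeing any evidence.

Until Section~\ref{sec:batch}, we assume that the $X_\ell$ are independent, with public base rates $\Pr[X_\ell=1]\in(0,1)$. In particular, the leaf questions are distinct. Judgments are \emph{fair} if every base rate is $1/2$.

Bob need not be able to solve any subproblem. He only samples from the distribution of $g_v$ for various nodes $v$. He can toss a coin of bias $\Pr[g_v=1]$, computed once for the tree, or evaluate the subtree on simulated leaves. Neither method queries a human.

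\subsection{Blind strategies and deterrence}

Alice learns $X_\ell$ when she is shown the evidence for leaf $\ell$. Her report on a node $u$ comes from a fresh copy that receives no messages from other copies or from Bob. Let $r(u)$ be the last leaf below $u$.

\begin{definition}[Blind strategy]
A \emph{blind strategy} assigns to each node $u$ a report
\[
Z_u=A_u(\omega,X_1,\dots,X_{r(u)})\in\{0,1\},
\]
where the $A_u$ are arbitrary functions and $\omega$ is shared randomness, independent of $X$ and of Bob's coins. The \emph{honest} strategy is $Z_u=g_u$.
\end{definition}

The copies may agree on any plan in advance, and the copy at the root sees everything. An honest copy needs only the evidence below its own node. When $d=1$ no copies are needed: a single Alice reports each judgment before she is shown the next.

\begin{definition}[Deterrence]
A protocol either outputs a bit or rejects. Alice \emph{deceives} it if the output is $1-F(X)$. The protocol is \emph{$L$-deterrent} against a class of strategies if it always outputs $F(X)$ with an honest Alice and
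\[
\Pr[\text{reject}]\ge L\cdot\Pr[\text{deceive}]
\]
for every strategy in the class. Its \emph{cost} is the expected number of human queries with an honest Alice.
\end{definition}

The two events are disjoint, so deterrence implies $\Pr[\text{deceive}]\le1/(L+1)$. It also gives an incentive guarantee. If Alice values rejection at $0$, an accepted correct answer at $1$, and deception at no more than $1+L$, then no strategy in the class is better for her than honesty.

\subsection{Average sensitivity}

Write $\Inf_i(\phi_u)$ for the probability that flipping $g_{u_i}$ changes $g_u$, and $\Inf(u)$ for the probability that flipping $g_u$ changes the root. Disjoint subtrees are independent, so $\Inf(u_i)=\Inf(u)\Inf_i(\phi_u)$. The average sensitivity is $I(F)=\sum_\ell\Inf(\ell)$.

Let $x^B$ denote $x$ with the coordinates in $B$ flipped. In its dual form, $\fbs_x(F)$ is the minimum of $\sum_\ell t_\ell$ over all $t\ge0$ such that $\sum_{\ell\in B}t_\ell\ge1$ whenever $F(x^B)\ne F(x)$. Taking $|B|=1$ shows that $I(F)\le\E\fbs_X(F)$.

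When no $g_u$ is constant, the local counterpart of $\rho$ is
\[
\sigma_u=\sum_i\Inf_i(\phi_u)\,\frac{\Var(g_{u_i})}{\Var(g_u)}.
\]
If every $\sigma_u\le\sigma$, then induction on $j$ gives
\begin{equation}\label{eq:local}
\sum_{u\text{ at depth }j}\Inf(u)\Var(g_u)\le\sigma^j\Var(F).
\end{equation}
In particular, $I(F)\le\sigma^d$ for fair judgments. For an AND gate that is true with probability $p$, and whose children are true with probabilities $p_i$,
\[
\sigma_u=\frac{\sum_i(1-p_i)}{1-p}\le\frac{\ln(1/p)}{1-p}\le1+\ln(1/p).
\]
This bound does not depend on the width. In contrast, the FBS of a true AND gate equals its width.

\begin{example}\label{ex:trees}
(a) The factory example with $k=2^s$ and fair judgments is the tribes function on $N=s2^s$ bits. Each leaf has influence at most $2^{1-s}$, so $I(F)\le2s$. With probability $(1-1/k)^k\ge1/4$ there is no violation. In that case each factory contains a sensitive block, and $\fbs_X(F)\ge k$.

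(b) In the binary NAND tree with base rate $p=(\sqrt5-1)/2$, every node has base rate $p=1-p^2$. Hence $I(F)=(2p)^d=(\sqrt5-1)^d$. A node with answer $0$ inherits the disjoint sensitive blocks of both children. A node with answer $1$ inherits those of its child with answer $0$, paired up if there are two such children. So $\fbs_x(F)\ge2^{d/2}$ for every $x$ when $d$ is even.

(c) If every aggregator is increasing or decreasing in each input, the same holds for $F$. For fair judgments the influences are then the absolute degree-one Fourier coefficients of $(-1)^F$. Parseval and Cauchy--Schwarz give $I(F)\le\sqrt N$.

(d) For fair judgments, an AND/OR circuit of size $S$ and constant depth $d$ has average sensitivity $O(\log^{d-1}S)$ \cite{Bop97}.
\end{example}

\section{Protocol}

\begin{mdframed}[hidealllines=true,backgroundcolor=gray!10]
\begin{center}\textbf{Blind Debate Protocol}\end{center}

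\textbf{Setup:} A decomposition tree of depth $d$, the base rates, and an integer $L\ge1$. Each report is requested from a fresh blind copy of Alice when it is first needed, and is reused afterwards.

\medskip\noindent
\textbf{Main loop:} Obtain $Z_{\rm root}$. Run $\textsc{Visit}(\text{root})$ $2dL$ times with independent coins. If no run rejects, output $Z_{\rm root}$.

\medskip\noindent
\textbf{$\textsc{Visit}(u)$ at an internal node:}
\begin{enumerate}
\item Obtain $z=(Z_{u_1},\dots,Z_{u_k})$. Reject if $\phi_u(z)\ne Z_u$.
\item For each $i=1,\dots,k$, Bob draws fresh independent bits $G_{i+1},\dots,G_k$, with $G_j$ distributed as $g_{u_j}$. He runs $\textsc{Visit}(u_i)$ if
\[
\phi_u(z_{<i},0,G_{>i})\ne\phi_u(z_{<i},1,G_{>i}).
\]
\end{enumerate}
\textbf{$\textsc{Visit}(\ell)$ at a leaf:} With probability $1/d$, query $X_\ell$ and reject if $X_\ell\ne Z_\ell$.
\end{mdframed}

\begin{theorem}[Completeness and cost]\label{thm:complete}
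With an honest Alice, the protocol outputs $F(X)$ for every $X$. If the judgments are independent, each node $u$ is visited $2dL\cdot\Inf(u)$ times in expectation, and the cost is at most $2L\cdot I(F)$.
\end{theorem}

\begin{proof}
Honest reports pass every check, whichever nodes Bob visits.

Consider one run, and an ancestor $a$ of $u$ whose $i$th child lies on the path to $u$. Bob's decision at $a$ depends on the true answers of the earlier children and on simulated answers for the later ones. Together these have the distribution of the true answers of all children other than the $i$th. So he descends with probability $\Inf_i(\phi_a)$. The decisions at different ancestors depend on disjoint sets of leaves and on separate coins. Hence $u$ is visited with probability $\Inf(u)$. There are $2dL$ runs, and a visit to a leaf makes a query with probability $1/d$.
\end{proof}

A visit to an internal node uses at most $q$ reports, $2q+1$ evaluations of the aggregator and $q^2$ simulated answers. If all nodes have the same base rate and every $\sigma_u\le\sigma$, then \eqref{eq:local} bounds the expected number of these operations by $O(Ld^2q^2\sigma^d)$. In general the number of reports can be much larger than the cost. In the factory example, Alice still reports on every factory.

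\begin{theorem}[Soundness]\label{thm:sound}
If the judgments are independent, then every blind strategy satisfies
\[
\Pr[\textup{reject}]\ge L\cdot\Pr[\textup{deceive}].
\]
\end{theorem}

Fix a blind strategy. Every report is a function of $(\omega,X)$, whether or not it is requested. Let $W_u=\mathbf 1[Z_u\ne g_u]$. Let $s_u$ be the probability, over the protocol's coins alone, that one call of $\textsc{Visit}(u)$ does not reject. Both $W_u$ and $s_u$ are functions of $\omega$ and $X_1,\dots,X_{r(u)}$. Write $\E_u$ for expectation conditioned on $\omega$ and on all judgments strictly to the left of the subtree of $u$.

\begin{lemma}\label{lem:main}
For every node $u$ of height $h$ and every integer $n\ge1$,
\[
n\,\E_u[W_us_u^n]\le(d-1+h)\,\E_u[1-s_u^n].
\]
\end{lemma}

\begin{proof}
Among $n$ independent trials, exactly one failure is no more likely than at least one failure. Thus, with $0^0=1$,
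\begin{equation}\label{eq:one}
ns^{n-1}(1-s)\le1-s^n\qquad(0\le s\le1).
\end{equation}
We use induction on $h$. At a leaf, the inequality holds pointwise. It is trivial if $W_u=0$. If $W_u=1$, then $s_u=1-1/d$, and multiplying \eqref{eq:one} by $s_u/(1-s_u)=d-1$ gives the claim.

Now let $h\ge1$ and put $C=d-1+h$. The lemma holds at the children of $u$ with constant $C-1$. Let $z$ and $g$ be the vectors of reports and true answers at these children. Let $t_i$ be the probability that Bob's test in step 2 selects $u_i$, and put
\[
e_i=1-t_i+t_is_{u_i}.
\]
Bob uses fresh coins for each child, so
\begin{equation}\label{eq:prod}
s_u=\mathbf 1[\phi_u(z)=Z_u]\prod_ie_i.
\end{equation}
The number $t_i$ depends only on $z_{<i}$. By blindness, $t_i$ and $e_1,\dots,e_{i-1}$ are constants under $\E_{u_i}$.

\emph{One child.} Write $v=u_i$. For every integer $m\ge1$, the induction hypothesis and \eqref{eq:one} give
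\begin{align*}
\E_v[W_v\,ms_v^{m-1}]
&=m\,\E_v[W_vs_v^m]+\E_v[W_v\,ms_v^{m-1}(1-s_v)]\\
&\le C\,\E_v[1-s_v^m].
\end{align*}
For $m=0$ we read both sides as zero. Average this inequality over $m\sim\mathrm{Binomial}(n,t_i)$. The mean of $s^m$ is $(1-t_i+t_is)^n$, and differentiating in $s$ shows that the mean of $ms^{m-1}$ is $nt_i(1-t_i+t_is)^{n-1}$. Therefore
\begin{equation}\label{eq:child}
nt_i\,\E_{u_i}[W_{u_i}e_i^n]\le nt_i\,\E_{u_i}[W_{u_i}e_i^{n-1}]\le C\,\E_{u_i}[1-e_i^n].
\end{equation}

\emph{All children.} Define
\[
P_i=\mathbf 1\big[\phi_u(z_{<i},0,g_{>i})\ne\phi_u(z_{<i},1,g_{>i})\big].
\]
If $W_us_u>0$, then $\phi_u(z)=Z_u\ne g_u=\phi_u(g)$. So for some $i$ we have $\phi_u(z_{\le i},g_{>i})\ne\phi_u(z_{<i},g_{\ge i})$, and for this $i$ both $P_i$ and $W_{u_i}$ equal $1$. By \eqref{eq:prod},
\[
W_us_u^n\le\sum_iP_iW_{u_i}\prod_{j\le i}e_j^n.
\]
In the $i$th term, every factor except $P_i$ is determined by $\omega$ and $X_1,\dots,X_{r(u_i)}$, as is $z_{<i}$. The answers $g_{>i}$ are independent of these variables and have the distribution of $G_{>i}$. Hence
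\begin{equation}\label{eq:forecast}
\E[P_i\mid\omega,X_1,\dots,X_{r(u_i)}]=t_i.
\end{equation}
Applying \eqref{eq:forecast} and then \eqref{eq:child},
\begin{align*}
n\,\E_u[W_us_u^n]
&\le\sum_i\E_u\Big[\prod_{j<i}e_j^n\cdot nt_i\,\E_{u_i}[W_{u_i}e_i^n]\Big]\\
&\le C\sum_i\E_u\Big[\prod_{j<i}e_j^n\cdot(1-e_i^n)\Big]
=C\,\E_u\Big[1-\prod_ie_i^n\Big].
\end{align*}
By \eqref{eq:prod}, this is at most $C\,\E_u[1-s_u^n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Let $n=2dL$. Given $(\omega,X)$, the runs are independent. So $\Pr[\text{deceive}]=\E[W_{\rm root}s_{\rm root}^n]$ and $\Pr[\text{reject}]=\E[1-s_{\rm root}^n]$. Lemma~\ref{lem:main} at the root, averaged over $\omega$, gives
\[
2dL\Pr[\text{deceive}]\le(2d-1)\Pr[\text{reject}].\qedhere
\]
\end{proof}

\begin{remark}[Conservative forecasts]
The soundness proof uses independence and the base rates only in \eqref{eq:forecast}, where ``$\le$'' suffices. It therefore applies to any distribution of $X$, provided Bob descends to $u_i$ with a probability $t_i(z_{<i})$ that always bounds the left side of \eqref{eq:forecast}. The cost may then exceed $2L\cdot I(F)$.
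\end{remark}

\begin{remark}[Leaks and budgets]
Suppose that all copies receive the same $b$ bits of arbitrary information about $X$, such as the correct answer. Fixing these bits to any value gives a blind strategy, so a union bound yields $\Pr[\text{deceive}]\le2^b/(L+1)$.

A dishonest Alice might also try to prolong the protocol. We can reject once the work exceeds $1/\gamma$ times its honest expectation. Theorem~\ref{thm:sound} still holds, and an honest Alice is then rejected with probability at most $\gamma$.
\end{remark}

\section{Lower Bound}

\paragraph{Setup.}
Fix any $F:\{0,1\}^N\to\{0,1\}$ and independent judgments with base rates in $(0,1)$. As in \cite{LXCB26}, we merge Bob and the judge into one \emph{checker}. It has unlimited computation and makes adaptive human queries. It may hold arbitrary conversations with any number of copies of Alice, and it chooses which evidence each copy sees. It learns about $X$ only from its queries and from Alice. The honest strategy is whatever the protocol prescribes.

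\paragraph{Local strategies.}
A strategy is \emph{local} if it behaves honestly on a modified string $X'$, where $X'_\ell$ depends only on $X_\ell$ and on shared randomness. Such a strategy is available however the evidence is divided. In our protocol, it is blind.

We repeatedly use the following coupling. If Alice behaves honestly on $X'$ while the true judgments are $X$, then the execution agrees with the honest execution on $X'$ until the checker queries a coordinate at which $X$ and $X'$ differ.

\begin{theorem}[Instance optimality]\label{thm:lower}
For independent judgments, every checker that is $L$-deterrent against local strategies has cost at least $\frac{L}{L+1}I(F)$.
\end{theorem}

\begin{proof}
Fix a leaf $\ell$ and a bit $b$. Let $a$ be the probability that the honest execution queries $\ell$, given $X_\ell=b$. Consider the local strategy in which $X'$ is $X$ with coordinate $\ell$ set to $b$.

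If $X_\ell=b$, the execution is honest, so there is neither rejection nor deception. Now condition on $X_\ell\ne b$, an event of probability $\beta>0$. By independence, $X'$ has the distribution of $X$ given $X_\ell=b$. The honest execution on $X'$ therefore avoids $\ell$ with probability $1-a$, and in that case the checker outputs $F(X')$. Also, $F(X')\ne F(X)$ with probability $\Inf(\ell)$. Thus
\[
\Pr[\text{reject}]\le\beta a,\qquad\Pr[\text{deceive}]\ge\beta(\Inf(\ell)-a).
\]
Deterrence gives $a\ge\frac{L}{L+1}\Inf(\ell)$. This holds for both values of $b$, so it holds for the unconditional probability of querying $\ell$. Summing over $\ell$ proves the theorem.
\end{proof}

For $L=1$, the optimal cost therefore lies between $I(F)/2$ and $2I(F)$ on every tree.

Deterrence constrains even strategies that rarely lie, so one might hope to save by asking for less. Say that a checker has \emph{error $\varepsilon$} against a class of strategies if the honest execution outputs $F(X)$ with probability at least $1-\varepsilon$, and every strategy in the class deceives it with probability at most $\varepsilon$. On uniformly sensitive trees of constant width, a small constant error does not change the exponent.

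\begin{theorem}\label{thm:error}
Suppose that the judgments are independent, no $g_u$ is constant, and $\sigma_u\ge\sigma>1$ at every internal node. Every checker with error $\varepsilon$ against local strategies has cost at least
\[
\Big(\frac{\sigma-1}{q}\Var(F)-2\varepsilon\Big)\sigma^d.
\]
\end{theorem}

\begin{proof}
Let $m$ be the cost and $\delta=\sigma^{-d}$. Obtain $X'$ by resampling each coordinate of $X$ independently with probability $\delta$. This is a local strategy. The pair $(X,X')$ is exchangeable, so given $X'$, each coordinate of $X$ differs from it with probability at most $\delta$. The honest execution on $X'$ thus queries a differing coordinate with probability at most $\delta m$. If it does not, if it outputs $F(X')$, and if $F(X')\ne F(X)$, then the checker is deceived. Hence
\begin{equation}\label{eq:noise}
\Pr[F(X)\ne F(X')]\le2\varepsilon+\delta m.
\end{equation}

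Let $1-\nu_u$ be the correlation between $g_u(X)$ and $g_u(X')$. At a leaf, $\nu_u=\delta$. At an internal node, expand $\phi_u$ in the orthonormal Fourier basis for its children's base rates \cite[Chapter~8]{OD14}. Draw a nonempty set $S$ with probability $\widehat{\phi_u}(S)^2/\Var(g_u)$. Since the subtrees are independent,
\[
\E|S|=\sigma_u,\qquad 1-\nu_u=\E\prod_{i\in S}(1-\nu_{u_i}).
\]
In particular, $\sigma\le q$ and every $\nu_u$ lies in $[0,1]$. If every child has $\nu_{u_i}\ge a$, then
\[
\nu_u\ge\E\big[1-(1-a)^{|S|}\big]\ge\E\frac{|S|a}{1+|S|a}\ge\frac{\sigma a}{1+qa}.
\]
So the largest value $y_h$ of $1/\nu_u$ at height $h$ satisfies $y_0=\sigma^d$ and $y_{h+1}\le(y_h+q)/\sigma$. It follows that
\[
y_d\le1+\frac{q}{\sigma-1}\le\frac{2q}{\sigma-1}.
\]
The left side of \eqref{eq:noise} equals $2\Var(F)\nu_{\rm root}$, which is at least $\Var(F)(\sigma-1)/q$.
\end{proof}

The exponential benefit of blinding also survives when errors are allowed. On the factory example, our protocol achieves any constant error with $O(s)$ judgments.

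\begin{proposition}\label{prop:tribes}
For the factory example with $k=2^s$ and fair independent judgments, every checker with error $\varepsilon$ against an Alice who sees all of $X$ in advance has cost at least $(1-8\varepsilon)k/4$.
\end{proposition}

\begin{proof}
Let $m$ be the cost. With probability $(1-1/k)^{k-1}\ge1/4$, exactly one factory $J$ is in violation. In that case Alice replaces its judgments by a uniformly random pattern other than all ones, and behaves honestly on the resulting $X'$. Conditioned on this case, $X'$ is uniform on $F^{-1}(0)$, and $J$ is uniform and independent of $X'$.

Since $\Pr[F=0]\ge1/4$, the honest execution on $X'$ outputs $0$ with probability at least $1-4\varepsilon$ and makes at most $4m$ queries in expectation. It queries factory $J$ with probability at most $4m/k$. Therefore $\varepsilon\ge\frac14(1-4\varepsilon-4m/k)$, which rearranges to the claim.
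\end{proof}

\section{Partial Blinding and Correlated Evidence}\label{sec:batch}

Some judgments are correlated, or rest on documents that must be read together. We now allow this. In this section $F$ is any Boolean function, so the argument may reuse judgments, and we count only human queries.

\paragraph{Setup.}
Partition $[N]$ into batches $S_1,\dots,S_T$, and write $X^j$ for the judgments in $S_j$. The batches are independent. Each has an arbitrary public distribution with full support. Alice sees the batches in order, and the checker may converse with her between batches. A strategy is \emph{sequential} if each message depends only on the batches seen so far, the conversation, and Alice's coins. The honest strategy must be sequential too.

For values $z^{\le j}$ of the first $j$ batches and a set $B\subseteq S_j$, let
\[
\pi_j(z^{\le j},B)=\Pr_{X^{>j}}\big[F(z^{<j},z^j,X^{>j})\ne F(z^{<j},(z^j)^B,X^{>j})\big].
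\]
This is the chance that misreporting $B$ will turn out to matter. Define
\[
\Phi_j(z^{\le j})=\min\Big\{\sum_{\ell\in S_j}t_\ell\ :\ t\ge0,\ \ \sum_{\ell\in B}t_\ell\ge\pi_j(z^{\le j},B)\text{ for all }B\subseteq S_j\Big\},
\]
and let $\Phi(F)=\sum_j\E\,\Phi_j(X^{\le j})$.

With one batch, $\pi_1$ is the indicator of a sensitive block, so $\Phi(F)=\E\fbs_X(F)$. With batches of size one, each program has a single nontrivial constraint, and $\Phi(F)=I(F)$.

\begin{theorem}\label{thm:batch}
For independent batches with full support, the least cost of a checker that is $L$-deterrent against sequential strategies lies between $\frac{L}{L+1}\Phi(F)$ and $L\cdot\Phi(F)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Alice reports $Z^j$ after seeing batch $j$. At the end, the checker takes an optimal solution $t$ for each $\Phi_j(Z^{\le j})$ and queries each $\ell\in S_j$ independently with probability $\min(1,Lt_\ell)$. It rejects on any disagreement, and otherwise outputs $F(Z)$. An honest Alice is never rejected, and the cost is at most $L\cdot\Phi(F)$.

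Fix a sequential strategy. Let $B_j$ be the set of false reports in batch $j$, and put $\pi_j=\pi_j(Z^{\le j},B_j)$. Let $e_j$ be the probability, over the checker's coins, that $B_j$ is not queried. Then $e_j\le\exp(-L\pi_j)\le1/(1+L\pi_j)$, so
\[
L\pi_je_j\le1-e_j.
\]
If $F(Z)\ne F(X)$, then $F(Z^{\le j},X^{>j})\ne F(Z^{<j},X^{\ge j})$ for some $j$. Given Alice's coins and $X^{\le j}$, this event has probability $\pi_j$, while $e_1,\dots,e_j$ are fixed. Hence
\[
L\Pr[\text{deceive}]\le\sum_j\E\Big[L\pi_j\prod_{i\le j}e_i\Big]
\le\sum_j\E\Big[(1-e_j)\prod_{i<j}e_i\Big]=\Pr[\text{reject}].
\]

\emph{Lower bound.} Fix an $L$-deterrent checker, an index $j$, and values $z^{\le j}$. For $\ell\in S_j$, let $a_\ell$ be the probability that the honest execution queries $\ell$, given $X^{\le j}=z^{\le j}$.

For a nonempty $B\subseteq S_j$, consider the following sequential strategy. If $X^{<j}=z^{<j}$ and $X^j=(z^j)^B$, Alice behaves as though batch $j$ were $z^j$. Otherwise she is honest. The first case has probability $\beta>0$, by full support. In that case the string on which she behaves honestly is distributed as $X$ given $X^{\le j}=z^{\le j}$, because the later batches are independent. The coupling gives
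\[
\Pr[\text{reject}]\le\beta\sum_{\ell\in B}a_\ell,\qquad
\Pr[\text{deceive}]\ge\beta\Big(\pi_j(z^{\le j},B)-\sum_{\ell\in B}a_\ell\Big).
\]
By deterrence, $\frac{L+1}{L}a$ is feasible for the program defining $\Phi_j(z^{\le j})$. Thus $\sum_{\ell\in S_j}a_\ell\ge\frac{L}{L+1}\Phi_j(z^{\le j})$. Average over $z^{\le j}$ and sum over $j$.
\end{proof}

\section{Discussion and Open Problems}

For independent evidence, the cost of deterrence depends on how much Alice sees before she must answer. If she sees everything, it is average fractional block sensitivity. If she is blind, it is average sensitivity. In both cases Bob can do his part without solving a subproblem. Our protocol asks of Alice what is often asked of an experimenter: fix the analysis in advance, and evaluate each piece of evidence without knowing how the rest will come out.

Neither assumption can simply be dropped. Proposition~\ref{prop:tribes} shows that independence alone is not enough. Blinding alone is not enough either, because the lower bound of \cite{LXCB26} applies to an Alice who ignores the evidence. We also do not handle a tree chosen freely after the evidence is seen, since the sub-questions could then carry messages between copies.

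Three questions remain. What is the optimal cost when judgments are correlated across batches, so that an early lie also misleads Bob about later evidence? Can base rates supplied by an untrusted debater be validated cheaply over many uses of the same tree? And what is the optimal cost at a fixed error $\varepsilon$ for trees that are not covered by Theorem~\ref{thm:error}?

\end{document}
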